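\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\Div}{div}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\W}{\mathbb{W}_0}

\title[Optimality conditions for $4D$-VAR]{A Short Proof of Optimality Conditions for Variational Data Assimilation with Pointwise Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the second order sufficient optimality conditions of Castro, De los Reyes and Neitzel for four-dimensional variational data assimilation, together with their existence theorem and first order conditions. The state solves a semilinear parabolic equation in dimension $d$ and is observed at finitely many points. The initial condition ranges over a ball of $L^\beta$, $\beta>d$. As in their work, the elliptic operator is an isomorphism from $W_0^{1,\beta}$ onto $W^{-1,\beta}$, and the nonlinearity has bounded first and second derivatives, the second being Lipschitz. The proof bounds the Taylor remainders of the state pointwise by multiples of a single heat flow. It extends the second order result from $d=2$ to $d=2,3$, and gives quadratic growth for all admissible controls in an $L^2$-neighborhood.
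\end{abstract}
\maketitle

\section{Introduction}

Variational data assimilation recovers the initial state of an evolution equation by balancing measurements against a prior guess, called the background. In the four-dimensional version ($4D$-VAR), which goes back to Le Dimet and Talagrand~\cite{LT}, the measurements are spread over a time window. For sensors at fixed points $x_1,\dots,x_M$ of a domain $\Omega\subset\mathbb{R}^d$, this leads to the problem
\begin{equation}\label{P}\tag{P}
\min_{u\in\Uad} J(y,u)=\frac12\sum_{j=1}^M\int_0^T[y(x_j,t)-z_o(x_j,t)]^2\,dt+\frac12\|u-u_b\|_{B^{-1}}^2,
\end{equation}
where $\Uad$ is a ball in $L^\beta(\Omega)$ and the state solves
\begin{equation}\label{state}
\partial_ty+Ay+g(y)=\ell,\qquad y(0)=u.
\end{equation}
The background term controls only the $L^2$-norm of $u$, whereas the tracking term involves point values of a state that may be unbounded. The main task is therefore to show that the second order Taylor remainder of the cost is small compared with the squared $L^2$-norm of the increment.

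A related problem with initial conditions in $H_0^1(\Omega)$ was studied in~\cite{CD}. The setting considered here is due to Castro, De los Reyes and Neitzel~\cite{CDN}. They prove existence and first order conditions for $d=2,3$, and their analysis culminates in second order sufficient conditions for $d=2$, with quadratic growth in an $L^\beta$-neighborhood \cite[Theorems 4.3--4.5]{CDN}. We know of no other proof. Theirs follows the scheme of~\cite{Tro}. It establishes two Fr\'echet derivatives of the Nemytskii operator and of the control-to-state mapping. It then derives Lipschitz estimates for the state, the linearized state and the adjoint state in several norms. Finally, it combines these with the regularity theorem of~\cite{DZ} to obtain a Lipschitz estimate for the second derivative of the cost.

In this paper that chain of estimates is replaced by one comparison argument. Given an increment $h$ of the control, let $v(t)=e^{-tA}|h|$. The semigroup is positive and carries $v(s)$ to $v(t)$, so
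\begin{equation}\label{idea}
|F(s)|\le m(s)v(s)\quad\Longrightarrow\quad
\Big|\int_0^te^{-(t-s)A}F(s)\,ds\Big|\le v(t)\int_0^tm(s)\,ds .
\end{equation}
Each Taylor remainder of the state solves a linear equation with a source of this form. Its values at the sensors can thus be estimated by integrating a power of $t$. The device~\eqref{idea} is borrowed from the existence theory of semilinear heat equations; see Weissler~\cite{Wei} and Robinson and Sier\.z\k{e}ga~\cite[Proposition 3.1]{RS}. Our contribution is its use for the expansion of the cost in Proposition~\ref{prop:taylor}, from which both the first and the second order conditions follow.

The main result is Theorem~\ref{thm:ssc}. Its standing hypotheses, Assumptions~\ref{ass:A}, \ref{ass:data} and~\ref{ass:g}, are those of~\cite{CDN}, except that $g$ need not be bounded or monotone. It contains \cite[Theorem 4.5]{CDN}, and the same proof covers $d=3$ and $L^2$-neighborhoods within $\Uad$. Local optimality in the sense of $L^2$ is known for other control problems by different arguments; see~\cite{CT} and, for elliptic pointwise tracking,~\cite{AFO}. We use no result of~\cite{CDN}. Beyond textbook analysis, we quote only two propositions on the linear operator $A$ and its function spaces.

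The paper has three further sections. Section~\ref{sec:prelim} fixes the setting and states the quoted results. Section~\ref{sec:lin} treats the linear state equation. Section~\ref{sec:nonlin} contains the pointwise bounds, the expansion of the cost, existence, and the optimality conditions.

\section{Standing assumptions and preliminaries}\label{sec:prelim}

Let $T>0$, $I=(0,T)$ and $Q=\Omega\times I$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$ and $q'$ for the conjugate exponent. The letter $c$ denotes positive constants that depend only on the problem data and on fixed exponents.

\subsection{Functional analytic framework}
The following hypotheses hold throughout.

\begin{assumption}\label{ass:A}\hfill
\begin{enumerate}
\item $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain.
\item $A=-\Div k\nabla$ carries homogeneous Dirichlet conditions, with a symmetric, uniformly elliptic coefficient $k\in L^\infty(\Omega;\mathbb{R}^{d\times d})$.
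\item For a fixed $\beta>d$, with $\beta<6$ if $d=3$, the operator $A$ is an isomorphism from $Y:=W_0^{1,\beta}(\Omega)$ onto $X:=W^{-1,\beta}(\Omega)$.
\item The time exponent satisfies $\frac{4\beta}{3\beta-d}<r<2$, that is, $2<r'<\frac{4\beta}{\beta+d}$.
\end{enumerate}
\end{assumption}

In particular $\frac43<r<2$, and $Y$ embeds compactly into $C(\bar\Omega)$. The dual spaces are $X^*=W_0^{1,\beta'}(\Omega)$ and $Y^*=W^{-1,\beta'}(\Omega)$. States and adjoint states are sought in
\[
\W^r:=W^{1,r}(I;X)\cap L^r(I;Y),\qquad \W^{r'}:=W^{1,r'}(I;Y^*)\cap L^{r'}(I;X^*).
\]
Their equations are understood in $X$ and $Y^*$, respectively, for almost every $t$.

\subsection{The heat semigroup and maximal parabolic regularity}

\begin{proposition}[{\cite{Dav}; \cite[Propositions 4.5 and 4.6]{ABHR}}]\label{prop:heat}
The semigroup $E(t)=e^{-tA}$ on $L^2(\Omega)$ is contractive in every $L^q$-norm, $1\le q\le\infty$. For $0<t\le T$ it has an integral kernel with values in $[0,ct^{-d/2}]$.
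\end{proposition}

Hence $E(t)$ preserves positivity, and H\"older's inequality gives
\begin{equation}\label{ultra}
\|E(t)h\|_\infty\le ct^{-d/(2q)}\|h\|_q,\qquad 0<t\le T,\quad 2\le q<\infty.
\end{equation}

\begin{proposition}\label{prop:MR}\hfill
\begin{enumerate}
\item \textup{(\cite[Section 11]{ABHR}, \cite[Lemma 6.4]{MS}, \cite{Dore})} The operator $-A$ with domain $Y$ generates an analytic semigroup on $X$. For every $F\in L^r(I;X)$, the problem $\partial_t\varphi+A\varphi=F$, $\varphi(0)=0$, has a unique solution in $\W^r$, and $\|\varphi\|_{\W^r}\le c\|F\|_{L^r(I;X)}$.
\item \textup{(\cite{GGKR}, \cite{BE})} The complex interpolation space $[X,Y]_{1/2}$ is $L^\beta(\Omega)$.
\end{enumerate}
\end{proposition}

The analysis in~\cite{CDN} also starts from Proposition~\ref{prop:MR}. The two semigroups agree on $L^\beta(\Omega)$ because their resolvents do, and we denote both by $E$. By analyticity,
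\[
\|E(t)\|_{X\to X}+\|E(t)\|_{Y\to Y}+t\|E(t)\|_{X\to Y}\le c,\qquad 0<t\le T.
\]
Interpolating the third bound with each of the other two, we obtain
\begin{equation}\label{smooth}
\|E(t)\|_{X\to L^\beta(\Omega)}+\|E(t)\|_{L^\beta(\Omega)\to Y}\le ct^{-1/2}.
\end{equation}
We abbreviate $(E*F)(t):=\int_0^tE(t-s)F(s)\,ds$.

\section{$4D$-VAR problem: Linear case}\label{sec:lin}

From now on the data of~\eqref{P} are as follows.

\begin{assumption}\label{ass:data}
We have $\ell\in L^r(I;X)$, $z_o\in L^{r'}(I;C(\bar\Omega))$, $u_b\in L^2(\Omega)$ and $x_1,\dots,x_M\in\Omega$. The operator $B^{-1}$ is bounded, self-adjoint and coercive on $L^2(\Omega)$. It induces the inner product $(u,h)_{B^{-1}}=\int_\Omega hB^{-1}u\,dx$ and the norm $\|\cdot\|_{B^{-1}}$. For some $b>0$,
\[
\Uad=\{u\in L^\beta(\Omega):\|u\|_\beta^\beta\le b\}.
\]
\end{assumption}

For $g=0$, only the state equation needs a separate discussion. The optimization problem will be covered by Corollary~\ref{cor:convex}.

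\begin{theorem}\label{thm:lin}
Let Assumption~\ref{ass:A} hold, and let $F\in L^r(I;X)$ and $h\in L^\beta(\Omega)$. Then $\varphi=E(\cdot)h+E*F$ is the unique solution in $\W^r$ of $\partial_t\varphi+A\varphi=F$, $\varphi(0)=h$, and
\begin{equation}\label{apriori}
\|\varphi\|_{\W^r}+\|\varphi\|_{L^{r'}(I;C(\bar\Omega))}\le c\big(\|F\|_{L^r(I;X)}+\|h\|_\beta\big).
\end{equation}
\end{theorem}

\begin{proof}
Since $r<2$, estimate~\eqref{smooth} bounds $E(\cdot)h$ in $L^r(I;Y)$, and hence its derivative $-AE(\cdot)h$ in $L^r(I;X)$. Together with Proposition~\ref{prop:MR}, this proves the assertions in $\W^r$. Next,~\eqref{ultra}, \eqref{smooth} and $E(t)=E(t/2)^2$ give
\[
\|\varphi(t)\|_\infty\le ct^{-\frac d{2\beta}}\|h\|_\beta+c\int_0^t(t-s)^{-\frac{\beta+d}{2\beta}}\|F(s)\|_X\,ds.
\]
Because $r'<\frac{4\beta}{\beta+d}<\frac{2\beta}d$, the first term lies in $L^{r'}(I)$ and the convolution kernel lies in $L^{r'/2}(I)$. Young's inequality, with $1+\frac1{r'}=\frac2{r'}+\frac1r$, completes the proof.
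\end{proof}

\section{$4D$-VAR problem: Nonconvex case}\label{sec:nonlin}

\subsection{Analysis of the semilinear state equation}
Throughout this section we also impose the following condition.

\begin{assumption}\label{ass:g}
The function $g\in C^2(\mathbb{R})$ satisfies $|g'|,|g''|\le K$ for some $K>0$, and $g''$ is globally Lipschitz continuous.
\end{assumption}

One lemma covers the state equation and all its linearizations.

\begin{lemma}\label{lem:wp}
Let $N\colon Q\times\mathbb{R}\to\mathbb{R}$ be measurable on $Q$ and $K$-Lipschitz in its last argument, with $N(\cdot,0)=0$. For $F\in L^r(I;X)$ and $h\in L^\beta(\Omega)$, the problem
\[
\partial_t\varphi+A\varphi+N(\cdot,\varphi)=F,\qquad\varphi(0)=h,
\]
has a unique solution in $\W^r$. This solution satisfies~\eqref{apriori}, with a constant that depends on $N$ only through $K$.
\end{lemma}

\begin{proof}
Put $\varphi_0=E(\cdot)h+E*F$. By Theorem~\ref{thm:lin}, the solutions are exactly the fixed points of $\varphi\mapsto\varphi_0-E*N(\cdot,\varphi)$ in $L^r(I;L^\beta(\Omega))$. Equip this space with the norm $\|e^{-2Kt}\varphi\|_{L^r(I;L^\beta(\Omega))}$. By contractivity of $E$ and Young's inequality, convolution with $E$ has norm at most $1/(2K)$. The map is therefore a contraction with constant $\frac12$, and the norm of its fixed point is at most twice that of $\varphi_0$. Theorem~\ref{thm:lin} with source $F-N(\cdot,\varphi)$ now gives~\eqref{apriori}.
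\end{proof}

Taking $N=g-g(0)$ and $F=\ell-g(0)$, we see that~\eqref{state} has a unique solution $y=S(u)\in\W^r$ for every $u\in L^\beta(\Omega)$, and that $y\in L^{r'}(I;C(\bar\Omega))$. The residuals $e_j:=y(x_j,\cdot)-z_o(x_j,\cdot)$ satisfy
\begin{equation}\label{residual}
\|e_j\|_{L^{r'}(I)}\le c(1+\|u\|_\beta).
\end{equation}
Since $r'>2$, the reduced cost $f(u):=J(S(u),u)$ is finite.

\subsection{Pointwise bounds for linearized equations}

\begin{lemma}\label{lem:dom}
Let $h\in L^\beta(\Omega)$, $v(t)=E(t)|h|$, $\kappa\in\{0,1\}$ and $\|a\|_{L^\infty(Q)}\le K$. Suppose that $F\in L^r(I;L^\beta(\Omega))$ satisfies $|F(t)|\le m(t)v(t)$ with $0\le m\in L^1(I)$. Then the solution of $\partial_t\varphi+A\varphi+a\varphi=F$, $\varphi(0)=\kappa h$, satisfies
\[
|\varphi(t)|\le e^{Kt}\Big(\kappa+\int_0^tm(s)\,ds\Big)v(t)\qquad\text{a.e. in }Q.
\]
\end{lemma}

\begin{proof}
Let $\mu(t)=\kappa+\int_0^tm\,ds$. The fixed point iteration of Lemma~\ref{lem:wp} gives $\varphi=\sum_{n\ge0}\varphi_n$, where $\varphi_0=\kappa E(\cdot)h+E*F$ and $\varphi_{n+1}=-E*(a\varphi_n)$. Positivity and the identity $E(t-s)v(s)=v(t)$ yield~\eqref{idea}, so $|\varphi_0|\le\mu v$. Since $\mu$ is nondecreasing, induction with~\eqref{idea} gives $|\varphi_n(t)|\le\frac{(Kt)^n}{n!}\mu(t)v(t)$. Now sum over $n$.
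\end{proof}

Elements of $\W^r$ are continuous in $x$ for almost every $t$. Bounds on their $L^\infty(\Omega)$-norms therefore apply at the points $x_j$.

\subsection{Differentiability of the reduced cost functional}
Fix $u,h\in L^\beta(\Omega)$ and set
\[
y=S(u),\qquad w=S(u+h)-y,\qquad v(t)=E(t)|h|,\qquad L=\partial_t+A+g'(y).
\]
The increment $w$ solves
\begin{equation}\label{w}
\partial_tw+Aw+aw=0,\quad w(0)=h,\qquad a:=\int_0^1g'(y+\tau w)\,d\tau.
\end{equation}
Define $\eta,\omega\in\W^r$ by
\begin{equation}\label{lin}
L\eta=0,\quad\eta(0)=h,\qquad\qquad L\omega=-g''(y)\eta^2,\quad\omega(0)=0.
\end{equation}
Lemma~\ref{lem:dom} with $m=0$ shows that
\begin{equation}\label{zero}
|w|+|\eta|\le cv.
\end{equation}
By~\eqref{ultra}, $\|v(t)^2\|_\beta\le ct^{-d/(2\beta)}\|h\|_\beta^2$. The source of $\omega$, like every source in the next proof, is bounded by $cv^2$ and so belongs to $L^r(I;L^\beta(\Omega))$. Thus $\omega$ is well defined. By Lemma~\ref{lem:wp},
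\begin{align}
f'(u)h&:=\sum_j\int_0^Te_j(t)\eta(x_j,t)\,dt+(u-u_b,h)_{B^{-1}},\label{f1}\\
f''(u)h^2&:=\sum_j\int_0^T\big[\eta(x_j,t)^2+e_j(t)\omega(x_j,t)\big]\,dt+\|h\|_{B^{-1}}^2\label{f2}
\end{align}
are a bounded linear form and a bounded quadratic form on $L^\beta(\Omega)$. These are the expressions used in~\cite{CDN}; Remark~\ref{rem:frechet} confirms that they are the Fr\'echet derivatives of $f$.

\begin{proposition}\label{prop:taylor}
Let Assumptions~\ref{ass:A}, \ref{ass:data} and~\ref{ass:g} hold. Let $d<q\le\beta$ and $\alpha:=\frac1r-\frac12\in(0,\frac14)$. For all $u,h\in L^\beta(\Omega)$ with $\|h\|_q\le1$,
\[
\big|f(u+h)-f(u)-f'(u)h-\tfrac12f''(u)h^2\big|\le c(1+\|u\|_\beta)\,\|h\|_q^\alpha\,\|h\|_2^2.
\]
\end{proposition}

\begin{proof}
Put $\rho=w-\eta-\frac12\omega$. Expanding the squares in $J$ shows that the remainder equals
\begin{equation}\label{identity}
\sum_j\int_0^T\Big[\tfrac12(w^2-\eta^2)(x_j,t)+e_j(t)\rho(x_j,t)\Big]\,dt.
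\end{equation}
Let $\delta=\|h\|_2$, so that $\delta\le c\|h\|_q\le c$. Since $d\le3$, estimate~\eqref{ultra} gives
\begin{equation}\label{v}
v\le c\delta t^{-3/4}\qquad\text{and}\qquad v\le c\|h\|_qt^{-d/(2q)}.
\end{equation}

\emph{The first term.} Let $R=g(y+w)-g(y)-g'(y)w$. Then $L(w-\eta)=-R$ and $(w-\eta)(0)=0$. By~\eqref{zero} and~\eqref{v}, $|R|\le cv^2\le c\delta t^{-3/4}v$. Lemma~\ref{lem:dom} yields
\[
|w-\eta|\le c\delta t^{1/4}v\le c\delta^2t^{-1/2}.
\]
Multiplying by $|w+\eta|\le cv$, we find
\begin{equation}\label{squares}
|w^2-\eta^2|\le c\delta^2t^{-1/2}v\le c\delta^2\|h\|_q\,t^{-1/2-d/(2q)}.
\end{equation}
The last power of $t$ is integrable because $q>d$. The first term in~\eqref{identity} thus contributes at most $c\|h\|_q\delta^2$.

\emph{The second term.} We have $\rho(0)=0$ and
\[
-L\rho=\big(R-\tfrac12g''(y)w^2\big)+\tfrac12g''(y)(w^2-\eta^2).
\]
Being bounded and Lipschitz, $g''$ is globally $\alpha$-H\"older continuous, so $|R-\frac12g''(y)w^2|\le c|w|^{2+\alpha}$. With~\eqref{zero}, \eqref{v} and~\eqref{squares}, this gives
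\[
|L\rho|\le c\big(v^{1+\alpha}+\delta^2t^{-1/2}\big)v\le c\delta^{1+\alpha}t^{-3(1+\alpha)/4}\,v.
\]
Since $\frac34(1+\alpha)<1$, Lemma~\ref{lem:dom} applies again, and
\[
|\rho|\le c\delta^{1+\alpha}t^{1-3(1+\alpha)/4}\,v\le c\delta^{2+\alpha}t^{-1/2-3\alpha/4}.
\]
The last power of $t$ lies in $L^r(I)$ because $\frac12+\frac34\alpha<\frac1r$. By H\"older's inequality and~\eqref{residual}, the second term in~\eqref{identity} contributes at most $c(1+\|u\|_\beta)\delta^{2+\alpha}$. Both $\|h\|_q$ and $\delta^\alpha$ are bounded by $c\|h\|_q^\alpha$, which proves the claim.
\end{proof}

\begin{remark}\label{rem:frechet}
For $q=\beta$ the remainder is $O(\|h\|_\beta^{2+\alpha})$, uniformly for bounded $u$. Hence $f'(u)$ is the Fr\'echet derivative of $f$. Now take $\|\tilde h\|_\beta=\|h\|_\beta\le\frac12$, and expand $f(u+h+\tilde h)-f(u+h-\tilde h)$ once at $u+h$ and once at $u$. Comparing the results gives
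\[
f'(u+h)\tilde h-f'(u)\tilde h-f''(u)(h,\tilde h)=O(\|h\|_\beta^{2+\alpha}),
\]
where $f''(u)(\cdot,\cdot)$ is the polarization of~\eqref{f2}. So $f''(u)$ is the second Fr\'echet derivative.
\end{remark}

\subsection{Existence of an optimal control}

\begin{theorem}\label{thm:ex}
Under Assumptions~\ref{ass:A}, \ref{ass:data} and~\ref{ass:g}, problem~\eqref{P} has a global solution $\bar u\in\Uad$, with state $S(\bar u)\in\W^r$.
\end{theorem}

\begin{proof}
Choose a minimizing sequence with $u_n\rightharpoonup\bar u\in\Uad$ in $L^\beta(\Omega)$, and let $\psi_n(t)=E(t)(u_n-\bar u)$. For $t>0$, the operator $E(t)\colon L^\beta(\Omega)\to Y\hookrightarrow C(\bar\Omega)$ is compact, so $\|\psi_n(t)\|_\infty\to0$. As $\|\psi_n(t)\|_\infty\le ct^{-d/(2\beta)}$, dominated convergence gives $\psi_n\to0$ in $L^{r'}(I;C(\bar\Omega))$, and hence in $L^r(I;X)$.

By~\eqref{w}, the function $\varphi_n=S(u_n)-S(\bar u)-\psi_n$ solves
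\[
\partial_t\varphi_n+A\varphi_n+a_n\varphi_n=-a_n\psi_n,\qquad\varphi_n(0)=0,
\]
with $|a_n|\le K$. Lemma~\ref{lem:wp} therefore gives $S(u_n)\to S(\bar u)$ in $L^{r'}(I;C(\bar\Omega))$, so the tracking term converges. The background term is convex and continuous, hence weakly lower semicontinuous. Thus $\bar u$ is optimal.
\end{proof}

\subsection{First order optimality conditions}
We construct the adjoint state by the classical transposition method, as is done in~\cite{CDN} following~\cite{HMRR}.

\begin{lemma}\label{lem:adj}
Let $u\in L^\beta(\Omega)$, $y=S(u)$ and $\nu\in L^{r'}(I;Y^*)$. There is a unique $p\in\W^{r'}$ with
\[
-\partial_tp+A^*p+g'(y)p=\nu,\qquad p(T)=0.
\]
Moreover, $p(0)\in L^{\beta'}(\Omega)$, and $\int_0^T\langle\nu,\eta\rangle\,dt=\int_\Omega p(0)h\,dx$ for all $h\in L^\beta(\Omega)$, where $\eta$ is given by~\eqref{lin}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wp}, $\int_0^T\langle\nu,\varphi\rangle\,dt$ is a bounded linear functional of the data $(L\varphi,\varphi(0))\in L^r(I;X)\times L^\beta(\Omega)$. Hence there are $p\in L^{r'}(I;X^*)$ and $p_0\in L^{\beta'}(\Omega)$ such that
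\begin{equation}\label{transp}
\int_0^T\langle\nu,\varphi\rangle\,dt=\int_0^T\langle p,L\varphi\rangle\,dt+\int_\Omega p_0\varphi(0)\,dx
\end{equation}
for all $\varphi\in\W^r$ with $\varphi(0)\in L^\beta(\Omega)$. Insert $\varphi=\zeta(t)\chi$ with $\chi\in Y$. Taking $\zeta\in C_c^\infty(I)$ gives $-\partial_tp=\nu-A^*p-g'(y)p\in L^{r'}(I;Y^*)$, so $p\in\W^{r'}$. For general $\zeta\in C^1(\bar I)$, integration by parts then leaves $\zeta(T)p(T)+\zeta(0)(p_0-p(0))=0$. Thus $p(T)=0$ and $p(0)=p_0$. The choice $\varphi=\eta$ in~\eqref{transp} gives the stated identity.

For uniqueness, let $p$ be a solution with $\nu=0$. Integration by parts gives $\int_0^T\langle p,L\varphi\rangle\,dt=0$ for all $\varphi\in C^1(\bar I;Y)$ with $\varphi(0)=0$. These functions are dense in $\{\varphi\in\W^r:\varphi(0)=0\}$: extend by zero to $t<0$ and mollify with kernels supported in $t>0$. Since $L$ maps this space onto $L^r(I;X)$, we conclude that $p=0$.
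\end{proof}

\begin{theorem}\label{thm:foc}
Let Assumptions~\ref{ass:A}, \ref{ass:data} and~\ref{ass:g} hold. Let $\bar u$ be a local solution of~\eqref{P} in the sense of $L^\beta(\Omega)$, and $\bar y=S(\bar u)$. Then there is a unique pair $(\bar p,\bar\lambda)\in\W^{r'}\times\mathbb{R}$ with
\begin{gather}
-\partial_t\bar p+A^*\bar p+g'(\bar y)\bar p=\sum_j[\bar y(x_j,\cdot)-z_o(x_j,\cdot)]\,\delta_{x_j},\qquad\bar p(T)=0,\label{kkt1}\\
\bar p(0)+B^{-1}(\bar u-u_b)+\bar\lambda\beta|\bar u|^{\beta-2}\bar u=0\quad\text{a.e. in }\Omega,\label{kkt2}\\
\bar\lambda\ge0,\qquad\|\bar u\|_\beta^\beta\le b,\qquad\bar\lambda\big(b-\|\bar u\|_\beta^\beta\big)=0.\label{kkt3}
\end{gather}
For an arbitrary $\bar u\in\Uad$, this system is solvable if and only if
\begin{equation}\label{VI}
f'(\bar u)(u-\bar u)\ge0\qquad\text{for all }u\in\Uad.
\end{equation}
\end{theorem}

\begin{proof}
Local solutions satisfy~\eqref{VI} because $\Uad$ is convex. It remains to prove the equivalence and uniqueness. The Dirac measures $\delta_{x_j}$ belong to $Y^*$. By~\eqref{residual} and Lemma~\ref{lem:adj}, equation~\eqref{kkt1} has a unique solution, and~\eqref{f1} becomes
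\[
f'(\bar u)h=\int_\Omega\xi h\,dx,\qquad\xi:=\bar p(0)+B^{-1}(\bar u-u_b)\in L^{\beta'}(\Omega).
\]
Thus~\eqref{VI} says that $-\int_\Omega\xi\bar u\,dx=b^{1/\beta}\|\xi\|_{\beta'}$. By the equality case of H\"older's inequality, this happens in exactly two situations. Either $\xi=0$, or $\|\bar u\|_\beta^\beta=b$ and $-\xi$ is a positive multiple of $|\bar u|^{\beta-2}\bar u$. These mutually exclusive cases are~\eqref{kkt2}--\eqref{kkt3} with $\bar\lambda=0$ and with a uniquely determined $\bar\lambda>0$, respectively.
\end{proof}

\begin{corollary}\label{cor:convex}
Let Assumptions~\ref{ass:A} and~\ref{ass:data} hold, and let $g=0$. Then~\eqref{P} has exactly one solution, and it is characterized by~\eqref{kkt1}--\eqref{kkt3}.
\end{corollary}

\begin{proof}
Here $S$ is affine, so $f$ is strictly convex. The minimizer from Theorem~\ref{thm:ex} is therefore unique, and~\eqref{VI} is sufficient for optimality.
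\end{proof}

\subsection{Second order sufficient optimality conditions}
The main result now follows directly from the expansion of the cost.

\begin{theorem}\label{thm:ssc}
Let Assumptions~\ref{ass:A}, \ref{ass:data} and~\ref{ass:g} hold, with $d=2$ or $d=3$. Suppose that $\bar u\in\Uad$ satisfies~\eqref{kkt1}--\eqref{kkt3} and that, for some $\gamma>0$,
\[
f''(\bar u)h^2\ge\gamma\|h\|_2^2\qquad\text{for all }h\in L^\beta(\Omega).
\]
Then there is $\varepsilon>0$ such that
\[
f(u)\ge f(\bar u)+\frac\gamma4\|u-\bar u\|_2^2\qquad\text{for all }u\in\Uad\text{ with }\|u-\bar u\|_2\le\varepsilon.
\]
In particular, this inequality holds for all $u\in\Uad$ in an $L^\beta(\Omega)$-neighborhood of $\bar u$.
\end{theorem}

\begin{proof}
Fix $q\in(d,\beta)$, and define $\theta\in(0,1)$ by $\frac1q=\frac\theta2+\frac{1-\theta}\beta$. Let $u\in\Uad$ and $h=u-\bar u$, with $\|h\|_2\le\varepsilon$. H\"older's inequality gives
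\[
\|h\|_q\le\|h\|_2^\theta\|h\|_\beta^{1-\theta}\le\varepsilon^\theta(2b^{1/\beta})^{1-\theta},
\]
which is at most $1$ for small $\varepsilon$. By~\eqref{VI}, $f'(\bar u)h\ge0$. Proposition~\ref{prop:taylor} then yields
\[
f(u)-f(\bar u)\ge\Big(\frac\gamma2-c\,\varepsilon^{\alpha\theta}\Big)\|h\|_2^2.
\]
Decrease $\varepsilon$ until $c\,\varepsilon^{\alpha\theta}\le\gamma/4$. The last assertion follows from $L^\beta(\Omega)\hookrightarrow L^2(\Omega)$.
\end{proof}

\end{document}
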